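\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\tp}{\operatorname{top}}

\begin{document}

\title{Where to draw the line?\\ A short proof that sincere best responses exist in multi-winner approval voting with priority tie-breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A voter in a multi-winner approval election may submit any set of candidates, but only the initial segments of her ranking are sincere. A theorem of Lee~\cite{Lee} states that one of these segments is always a best response. The voter knows the other ballots, evaluates committees by an ordered weighted average, and faces a non-degenerate best-$k$ rule with no limit on ballot length.

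This work gives a two-paragraph proof, with ties broken by a fixed priority order. Fix the winning cutoff of any best response, then approve candidates from the top down until exactly $k$ reach that cutoff. An example shows that the statement is false under arbitrary deterministic tie-breaking, even when the two monotonicity properties used in the original proof hold. We also give short proofs of Lee's three equilibrium theorems for the standard approval rule, under their original hypotheses.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns elections in which each voter approves a subset of the $m$ candidates and the $k$ candidates with the best scores form a committee. A ballot is sincere if the voter prefers everyone she approves to everyone she does not. Of her $2^m$ ballots only $m+1$ are sincere, so it is natural to ask whether she loses anything by considering only these.

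The answer is not obvious, because approving a good candidate can push a better one off the committee. Lee~\cite[Theorem 3]{Lee} states that she nevertheless loses nothing, for ordered weighted average (OWA) utilities and non-degenerate best-$k$ rules. We treat this as the main theorem of \cite{Lee}. It is the only one of that paper's four theorems stated for the whole class of rules, and the paper's model of truth-biased voting rests on it.

The original proof starts from a best response of minimum length and fills its gaps by induction. Each step compares the outcomes of four related ballots, using two monotonicity properties of the rule. The proof given here counts the candidates who reach one fixed cutoff. It needs no minimal ballot, no induction on gaps and no case analysis.

\paragraph{Contributions}
First, we prove the theorem for all OWA utilities and all non-degenerate best-$k$ rules with priority tie-breaking (Theorem~\ref{main}). Second, we show that the tie-breaking convention matters. The equilibrium analysis of \cite{Lee} uses a priority order, but its general definition of a rule asks only for deterministic tie-breaking. On that wider reading the statement is false, and the same example exposes a gap in the original proof (Example~\ref{ex}). Third, we give short proofs of the other three theorems of \cite{Lee}, which concern equilibria of the standard approval rule. These last proofs streamline Lee's own ideas.

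\paragraph{Outline and structure}
Section 2 reviews earlier work and Section 3 sets out the model. Section 4 proves the main theorem, using only Section 3. Section 5 treats equilibria with lazy and truth-biased voters, and Section 6 concludes.

\section{Related literature}

The study of sincerity under approval voting goes back to Brams and Fishburn~\cite{BF}. Endriss~\cite{E07,E13} obtains sincere best responses when the outcome is the set of candidates tied for first place, under assumptions on how voters compare such sets. Al\'os-Ferrer and Buckenmaier~\cite{AB} treat voters who may be indifferent between candidates. These papers do not concern committees of a fixed size. Laslier and Van der Straeten~\cite{LV} do study such committees, in a model where votes may be misrecorded. There a voter compares candidates with the weakest expected winner and the strongest expected loser. For the complete information statement considered here, we know of no earlier proof other than that in \cite{Lee}.

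The algorithmic problem of manipulating a multi-winner election is studied by Meir et al.~\cite{MPRZ}, Obraztsova et al.~\cite{OZE} and Bredereck et al.~\cite{BKN}. Fixing the lowest winning score and asking which candidates can be moved across it is a familiar device in that literature. It is also close to Endriss's sorting of candidates by their distance from the top score. We claim no novelty for the device. Our observation is that combining it with the chain of sincere ballots proves Lee's theorem at once.

Lazy and truth-biased equilibria of plurality voting are analysed by Desmedt and Elkind~\cite{DE} and Elkind et al.~\cite{EMOS}. The results in Section 5 are Lee's counterparts for committees.

\section{Model}

\subsection{Voters, candidates and preferences}

The model is that of \cite{Lee}. There are $n$ voters, a set $C$ of $m$ candidates and a committee size $1\le k\le m$. A \emph{committee} is a $k$-element subset of $C$. Voter $i$ has an injective utility function $u_i:C\to\mathbb R$, and $c\succ_i c'$ means $u_i(c)>u_i(c')$. Her OWA utility for a committee $W=\{w_1\succ_i\dots\succ_i w_k\}$ is
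\[
U_i(W)=\sum_{j=1}^k\lambda^{(i)}_j\,u_i(w_j),
\]
where the weights are nonnegative and not all zero. The main proof uses only the following standard property.

\begin{lemma}\label{swap}
Let $W,W'$ be committees. If voter $i$ prefers every member of $W'\setminus W$ to every member of $W\setminus W'$, then $U_i(W')\ge U_i(W)$.
\end{lemma}

\begin{proof}
Passing from $W$ to $W'$ replaces some members by equally many better ones. For each real $x$, the number of members with utility at least $x$ does not fall. Hence the $j$-th largest utility does not fall for any $j$, and the weights are nonnegative.
\end{proof}

\subsection{Multi-winner voting rules}

Voter $i$ submits a ballot $A_i\subseteq C$ of any length. We write $A=(A_i,A_{-i})$ for the profile of ballots and $s(c,A)$ for the number of voters who approve $c$.

\begin{definition}\label{rule}\emph{[Non-degenerate best-$k$ rule with priority tie-breaking]}\\
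Candidate $c$ scores $g(c,s(c,A))$, where $g(c,\cdot)$ is strictly increasing and $g(c,0)=0$. Each candidate also has a fixed priority $p(c)\in\mathbb R$, and no two priorities are equal. The \emph{standing} of $c$ is the pair
\[
\big(g(c,s(c,A)),\ p(c)\big).
\]
Standings are compared lexicographically, and the $k$ candidates of highest standing are elected.
\end{definition}

The \emph{AV-rule} is the case $g(c,s)=s$. Under any of these rules, approving $c$ raises the standing of $c$ and changes no other standing.

\begin{definition}\emph{[Best response and sincere ballots]}\\
A ballot is a \emph{best response} to $A_{-i}$ if no other ballot of voter $i$ elects a committee with larger $U_i$. A ballot $S$ is \emph{sincere} if $c\succ_i c'$ whenever $c\in S$ and $c'\notin S$.
\end{definition}

\section{Sincere best response ballots}

Once a cutoff is fixed, the candidates no longer interact. Whether a candidate reaches the cutoff depends only on whether the voter approves that candidate. She can therefore fill the available seats in her own order of preference.

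\begin{theorem}\label{main}\emph{[Lee~\cite[Theorem 3]{Lee}]}\\
Under a non-degenerate best-$k$ rule with priority tie-breaking, every voter $i$ has a sincere best response to every profile $A_{-i}$.
\end{theorem}

\begin{proof}
Let $B$ be a best response, $W$ the committee it elects, and $t$ the lowest standing in $W$ under $(B,A_{-i})$. For any ballot $X$, let $T(X)$ be the set of candidates whose standing under $(X,A_{-i})$ is at least $t$. Then $T(B)=W$, and any ballot $X$ with $|T(X)|=k$ elects $T(X)$. Adding a candidate to $X$ either leaves $T(X)$ unchanged or adds just that candidate to it. In particular $|T(\emptyset)|\le k\le|T(C)|$.

Start from the empty ballot and add the candidates one at a time, from best to worst. Each ballot along the way is sincere, and $|T|$ grows by at most one per step. So some sincere ballot $S$ has $|T(S)|=k$ and elects $W'=T(S)$. A member of $W'\setminus W$ reaches $t$ under $S$ but not under $B$, so it belongs to $S$. A member of $W\setminus W'$ reaches $t$ under $B$ but not under $S$, so it does not belong to $S$. Since $S$ is sincere, Lemma~\ref{swap} gives $U_i(W')\ge U_i(W)$. Thus $S$ is a best response.
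\end{proof}

\begin{remark}
The ballot $S$ is built from $B$ and the voter's ranking, without reference to her weights. The proof therefore applies to any utility over committees that satisfies Lemma~\ref{swap}, whether or not it is an OWA utility.
\end{remark}

The rest of this section explains why Definition~\ref{rule} specifies the tie-breaking. It is not needed for the proof above. The argument in \cite{Lee} uses the rule only through two properties:
\begin{itemize}
\item \emph{Monotonic robustness}: one extra approval for $x$ either leaves the committee unchanged or puts $x$ in place of one member.
\item \emph{Relative rank monotonicity}: a winner stays elected if her approval count does not fall and no other count rises.
\end{itemize}
These do not suffice, even when the candidates with the most approvals always win.

\begin{example}\label{ex}\emph{[Tie-breaking without a fixed order]}\\
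Let $k=2$ and split five candidates into the groups $\{a,b,e\}$ and $\{c,d\}$. Let $p(b)>p(c)>p(a)>p(d)>p(e)$. The \emph{leader} of a group is its most approved member, with ties resolved by $p$. Elect the two most approved candidates, breaking ties first in favour of leaders and then by $p$. This deterministic rule has both properties above, as the appendix verifies.

Voter $i$ has $a\succ_i b\succ_i c\succ_i d\succ_i e$ and weights $(1,1)$. The only other voter approves $\{d,e\}$. The six sincere ballots and the ballot $\{a,c\}$ give these outcomes:
\[
\begin{array}{l|cccccc|c}
\text{ballot}&\emptyset&a&ab&abc&abcd&abcde&ac\\ \hline
\text{committee}&de&ad&bd&bc&bd&de&ac
\end{array}
\]
The insincere ballot $\{a,c\}$ is strictly better than every sincere ballot.
\end{example}

The example also locates the gap in the original proof. That proof infers that two outcomes, there called $W'$ and $\hat W$, are equal, although monotonic robustness allows them to differ by a swap. Here they are the outcomes of $abc$ and $ab$, and they do differ. Theorem~\ref{main} establishes the result for priority tie-breaking without this step.

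\section{Equilibrium analysis: lazy and truth-biased voters}

Throughout this section the rule is the AV-rule with priority tie-breaking. We write $c\triangleright c'$ for $p(c)>p(c')$.

\subsection{Lazy voting and lazy equilibria}

\begin{definition}\emph{[Lazy equilibrium]}\\
A profile is a \emph{lazy equilibrium} if every ballot is a best response of minimum length.
\end{definition}

Let $j^*(i)$ be the index of voter $i$'s last positive weight. She has \emph{full rank} if all her weights up to that index are positive. Write $\tp_i(X)$ for her $j^*(i)$ favourite members of $X$. Her \emph{ideal set} is $W_i^*=\tp_i(C)$, and $W^*=\bigcup_i W_i^*$. We abbreviate $(W\setminus\{w\})\cup\{z\}$ to $W-w+z$.

\begin{lemma}\label{util}
Let $W,W'$ be committees.
\begin{enumerate}
\item[(a)] If $\tp_i(W)\subseteq W'$, then $U_i(W')\ge U_i(W)$.
\item[(b)] $W$ maximises $U_i$ over all committees if and only if $W_i^*\subseteq W$.
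\item[(c)] If $i$ has full rank and $W'=W-w+z$, where $w\in W$, $z\notin W$, $z\succ_i w$ and $z\in\tp_i(W')$, then $U_i(W')>U_i(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
List each committee from best to worst. In (a), $W'$ is at least as good as $W$ in each of the first $j^*(i)$ positions. In (b), a committee containing $W_i^*$ is optimal in each of these positions. Any other committee is strictly worse in position $j^*(i)$, which has positive weight. In (c), no position gets worse, by the proof of Lemma~\ref{swap}. The position of $z$ in $W'$ improves strictly and has positive weight.
\end{proof}

The next lemma says that lazy voters cast only the approvals that the priority order makes necessary. It sharpens \cite[Proposition 2]{Lee}. Its first claim and the argument for it come from \cite[Lemma 2]{Lee}, and give the length bound $|A_i|\le j^*(i)$. Define
\[
L(W)=\{w\in W:\ z\triangleright w\text{ for some }z\notin W\}.
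\]

\begin{lemma}\label{lazy}
Let $A$ be a lazy equilibrium electing $W$. Then $A_i\subseteq\tp_i(W)$ for every $i$. Each member of $L(W)$ has exactly one approval, and every other candidate has none.
\end{lemma}

\begin{proof}
If $i$ withdraws her approvals outside $\tp_i(W)$, all of $\tp_i(W)$ stays elected. By Lemma~\ref{util}(a) she still plays a best response, so by minimality there was nothing to withdraw.

In particular, no candidate outside $W$ is approved. Any profile with this property elects $W$ if and only if it gives each member of $L(W)$ at least one approval. Any further approval could thus be withdrawn without changing the outcome, contrary to minimality.
\end{proof}

We first consider committees that give every voter her ideal set.

\begin{theorem}\emph{[Lee~\cite[Theorem 1]{Lee}]}\\
A committee $W\supseteq W^*$ is elected in some lazy equilibrium if and only if every member of $W\setminus W^*$ has priority over every candidate outside $W$.
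\end{theorem}

\begin{proof}
The condition says that $L(W)\subseteq W^*$. It is necessary by Lemma~\ref{lazy}, since each member of $L(W)$ lies in some $A_i\subseteq\tp_i(W)=W_i^*$.

Conversely, let each $w\in L(W)$ be approved by one voter whose ideal set contains $w$, and cast no other approvals. This elects $W$, which maximises every $U_i$. A shorter ballot for voter $i$ omits some members of $A_i$. Let $w$ be the omitted member of lowest priority. Then $w$ has no approvals, while all members of $W$ of lower priority lie in $L(W)$ and are still approved. So $w$ is beaten by the other $k-1$ members of $W$ and by some $z\notin W$ with $z\triangleright w$. Hence $w\in W_i^*$ is not elected, and $i$ is strictly worse off by Lemma~\ref{util}(b).
\end{proof}

In the other results, a voter deviates by approving exactly the committee she wants.

\begin{theorem}\emph{[Lee~\cite[Theorem 2]{Lee}]}\\
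Let a lazy equilibrium elect $W\subsetneq W^*$, and let $w$ be the member of $W$ of lowest priority. Then some $z\notin W$ has $z\triangleright w$. Moreover, every full-rank voter $i$ with $w\in\tp_i(W)$ prefers $w$ to every such $z$.
\end{theorem}

\begin{proof}
If there is no such $z$, then $L(W)=\emptyset$ and everyone abstains, by Lemma~\ref{lazy}. Each voter can then elect any committee by approving it. Lemma~\ref{util}(b) forces $W^*\subseteq W$, a contradiction.

Now take such $z$ and $i$, and let $i$ approve $W-w+z$. These $k$ candidates have at least one approval each and priority over $w$. By Lemma~\ref{lazy}, $w$ has at most one approval and the remaining candidates have none. So $W-w+z$ is elected. If $z\succ_i w$, then $z\in\tp_i(W-w+z)$ and the deviation is profitable by Lemma~\ref{util}(c).
\end{proof}

Under full rank, the two theorems cover all lazy equilibria.

\begin{proposition}\emph{[Lee~\cite[Lemma 5]{Lee}]}\\
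If all voters have full rank and a lazy equilibrium elects $W$, then $W^*\subseteq W$ or $W\subsetneq W^*$.
\end{proposition}

\begin{proof}
Suppose $W^*\not\subseteq W$ and $w\in W\setminus W^*$. If some voter approves $w$, call her $i$. Then $w\in\tp_i(W)\setminus W_i^*$, so $W_i^*\not\subseteq W$. If nobody approves $w$, choose any $i$ with $W_i^*\not\subseteq W$. In both cases the other voters approve only members of $W\setminus\{w\}$, by Lemma~\ref{lazy}. For $z\in W_i^*\setminus W$, voter $i$ can therefore elect $W-w+z$ by approving it. This is profitable by Lemma~\ref{util}(c), a contradiction.
\end{proof}

\subsection{Truth-biased voting and sincere equilibria}

A \emph{sincere equilibrium} is a profile in which every ballot is a sincere best response. The pigeonhole choice of committee below is Lee's. We assign the ballots after the committee is complete, which makes them sincere by construction.

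\begin{theorem}\emph{[Lee~\cite[Theorem 4]{Lee}]}\\
If $n>m$, a sincere equilibrium exists.
\end{theorem}

\begin{proof}
Choose the $k$ members of $W$ one at a time. At each step two voters share a favourite among the unchosen candidates, since $n>m$. Choose that candidate. Finally, let $A_i$ be the longest initial segment of $i$'s ranking contained in $W$. Each member of $W$ is approved by the two voters who led to its selection, and no outsider is approved. So $W$ is elected.

If $i$ deviates, each outsider has at most one approval, while each member of $W\setminus A_i$ keeps at least two and stays elected. Thus all who leave the committee are in $A_i$, and all who enter are outside $A_i$. As $A_i$ is sincere, Lemma~\ref{swap} shows that $i$ does not gain.
\end{proof}

\section{Conclusion}

With complete information, OWA utilities and priority tie-breaking, a best response under a non-degenerate best-$k$ rule can be replaced by a sincere ballot that puts $k$ candidates at or above the same cutoff. The replacement only exchanges winners for better ones. The argument works because a candidate's standing depends on her own approvals alone. Example~\ref{ex} shows that the conclusion can fail when tie-breaking violates this.

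\section*{Appendix}

\begin{proof}[Verification of Example~\ref{ex}]
The rule ranks candidates lexicographically by the key consisting of approval count, leader status and priority. Give $x$ one more approval. For monotonic robustness it suffices to show that, for each $z\ne x$, the number of candidates ranked above $z$ does not fall.

If no leader changes, only the key of $x$ changes, and it rises. Otherwise $x$ replaces a leader $y$, and only these two keys change. The new key of $x$ exceeds the old key of $y$, and the new key of $y$ exceeds the old key of $x$. This proves the claim for $z\notin\{x,y\}$. It also holds for $z=y$, whose key is the only one to fall.

For relative rank monotonicity, note that the outcome depends only on the approval counts, and change these one unit at a time. By monotonic robustness, adding an approval for a winner changes nothing, and removing an approval from another candidate can unseat only that candidate.
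\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} C.~Al\'os-Ferrer and J.~Buckenmaier. Strongly sincere best responses under approval voting and arbitrary preferences. \emph{Games and Economic Behavior} 117 (2019), 388--401.

\bibitem{BF} S.~J. Brams and P.~C. Fishburn. Approval voting. \emph{American Political Science Review} 72 (1978), 831--847.

\bibitem{BKN} R.~Bredereck, A.~Kaczmarczyk and R.~Niedermeier. On coalitional manipulation for multiwinner elections: Shortlisting. arXiv:1806.10460. Preliminary version in \emph{Proceedings of IJCAI}, 2017.

\bibitem{DE} Y.~Desmedt and E.~Elkind. Equilibria of plurality voting with abstentions. In \emph{Proceedings of ACM EC}, 2010.

\bibitem{EMOS} E.~Elkind, E.~Markakis, S.~Obraztsova and P.~Skowron. Equilibria of plurality voting: Lazy and truth-biased voters. arXiv:1409.4132.

\bibitem{E07} U.~Endriss. Vote manipulation in the presence of multiple sincere ballots. In \emph{Proceedings of TARK}, 2007.

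\bibitem{E13} U.~Endriss. Sincerity and manipulation under approval voting. \emph{Theory and Decision} 74 (2013), 335--355.

\bibitem{LV} J.-F. Laslier and K.~Van der Straeten. Strategic voting in multi-winner elections with approval balloting: A theory for large electorates. \emph{Social Choice and Welfare} 47 (2016), 559--587.

\bibitem{Lee} B.~E. Lee. How long is a piece of string? An exploration of multi-winner approval voting and ballot-length restrictions. arXiv:1711.05092, 2017.

\bibitem{MPRZ} R.~Meir, A.~D. Procaccia, J.~S. Rosenschein and A.~Zohar. Complexity of strategic behavior in multi-winner elections. \emph{Journal of Artificial Intelligence Research} 33 (2008), 149--178.

\bibitem{OZE} S.~Obraztsova, Y.~Zick and E.~Elkind. On manipulation in multiwinner elections based on scoring rules. In \emph{Proceedings of AAMAS}, 2013.

\end{thebibliography}

\end{document}
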